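\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\renewcommand{\hat}{\widehat}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]

\title{Consistency of sparse composite likelihood selection:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse composite likelihood selection chooses among many sub-likelihoods by placing an adaptive $L_1$-penalty on their weights. The main theorem of Di Caterina and Ferrari (2021) asserts that this rule recovers the nonzero parameters with probability tending to one. The assertion is false as printed, for two independent reasons: the permitted tuning constants can be too small, and a relevant sub-likelihood can have optimal weight zero, in which case every tuning constant may fail. This article corrects both points and derives the corrected theorem from a single inequality. The argument needs no convergence result for the weights, allows the numbers of zero and nonzero parameters to diverge, and gives matching upper and lower bounds on the probability of correct selection.
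\end{abstract}

\section{Introduction}

A composite likelihood replaces an intractable joint density by a product of marginal or conditional densities \citep{lindsay88,varin11}. When there are many candidate factors, one has to decide which to keep. \citet{dcf21} proposed to make this decision by minimizing a quadratic efficiency criterion in the weights of the factors, penalized in the manner of the adaptive Lasso \citep{zou06}. Their main result, Theorem 3.3, states that under four regularity conditions the rule is consistent for model selection whenever its tuning constant $\lambda$ satisfies
\begin{equation}\label{eq:rates}
\lambda n^{-1/2}\to0,\qquad \lambda n^{1/2}\to\infty .
\end{equation}

Two related procedures have been analysed. \citet{huang21} use a penalty without adaptive weights and establish convergence of the resulting composition rule. \citet{casa24} obtain selection consistency for a variant designed for covariance matrices, in dimensions that may far exceed the sample size. Their Condition C3 prevents the optimal population weights from vanishing, and has no counterpart in \citet{dcf21}. These results concern different criteria and do not give the original theorem.

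In fact that theorem cannot be proved as printed. We give two counterexamples, and in the second no choice of $\lambda$ is consistent. We therefore prove it with two changes, neither of which can be omitted. The second rate in (\ref{eq:rates}) is replaced by the correct threshold, and one condition is added to exclude vanishing signals and weights. The first rate, the diverging dimension and the freedom to choose the covariance estimator are all retained.

The original analysis has three stages: a local expansion around the population weights, a study of the penalized problem restricted to the true model, and an argument against false negatives. Our proof has one. We compare the selected weights with the \emph{unpenalized sample} weights of the true model, so that no sampling error enters the comparison, and one inner product then controls both kinds of selection error. The tools are familiar from regression. Deterministic comparisons between an adaptive Lasso and an estimator without the $L_1$-penalty appear in \citet{zouzhang09} and in \citet[Lemma 1]{amann18}. Reading the support from strict first-order inequalities is the approach of \citet{zhao06} and \citet{wainwright09}.

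\section{Methods}

\subsection{Sparse composite likelihood selection}

We recall the procedure of \citet{dcf21}. The data $Y^{(1)},\dots,Y^{(n)}$ are independent copies of a vector $Y$ whose law is indexed by $\theta\in\mathbb R^p$. Put $\cA=\{j:\theta_j\ne0\}$ and $p^\ast=|\cA|$. A set used as a subscript extracts a sub-vector or a principal sub-matrix. The $j$th sub-likelihood has score $u_j(\theta_j;y)$ and yields a preliminary estimate $\tilde\theta_j$ solving $\sum_i u_j(\tilde\theta_j;Y^{(i)})=0$. Write $\tilde u_j^{(i)}=u_j(\tilde\theta_j;Y^{(i)})$.

Let $C$ be the covariance matrix of the scores and $\hat C$ a symmetric estimator of it. All our examples use the empirical matrix $\hat C_{jk}=n^{-1}\sum_i\tilde u_j^{(i)}\tilde u_k^{(i)}$. With $\hat h=\diag(\hat C)$ the vector of diagonal entries and $\lambda>0$, the weights $\hat w$ minimize
\begin{equation}\label{eq:criterion}
\hat d_\lambda(w)=\frac12w^\top\hat Cw-w^\top\hat h+\sum_{j=1}^p t_j|w_j|,
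\qquad t_j=\frac{\lambda}{n\tilde\theta_j^2}.
\end{equation}
If $\tilde\theta_j=0$, then $t_j=\infty$ and $w_j$ is held at zero. The selected model is $\hat\cA=\{j:\hat w_j\neq0\}$.

\subsection{First-order conditions}

When $\hat C$ is positive definite, (\ref{eq:criterion}) has a unique minimizer. Optimality in each coordinate shows that the residual $g=\hat h-\hat C\hat w$ satisfies
\begin{equation}\label{eq:kkt}
|g_j|\le t_j\ \text{ for all }j,\qquad g_j=t_j\sign(\hat w_j)\ \text{ if }\hat w_j\ne0 .
\end{equation}
Define the oracle weights $v$ and their residual $r$ by
\[
v_\cA=\hat C_\cA^{-1}\hat h_\cA,\qquad v_j=0\quad(j\notin\cA),\qquad r=\hat h-\hat Cv .
\]
Neither depends on $\lambda$, and by construction
\begin{equation}\label{eq:identity}
r_\cA=0,\qquad \hat C(\hat w-v)=r-g .
\end{equation}

\section{Properties for large $n$ and $p$}

Limits are taken as $n\to\infty$, and $p$, $\theta$ and $\lambda$ may all vary with $n$. The symbol $\|\cdot\|_2$ stands for the Euclidean norm or the associated operator norm. The conditions of \citet{dcf21} are as follows.
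\begin{itemize}
\item[A1] $\tilde\theta_j-\theta_j=O_p(n^{-1/2})$ for each $j$.
\item[A2] $\|\hat C-C\|_2=O_p(\sqrt{p/n})$.
\item[A3] With probability tending to one, the eigenvalues of $\hat C$ lie in a fixed interval $[k_1,k_2]\subset(0,\infty)$.
\item[A4] $n^{-1}\sum_i\tilde u_j^{(i)}\tilde u_k^{(i)}=O_p(1)$ for $j\in\cA$ and $k\notin\cA$.
\end{itemize}
Let $v_{\min}=\min_{j\in\cA}|v_j|$. The condition we add is
\begin{itemize}
\item[A5] $R=v_{\min}^{-1}\bigl(\sum_{j\in\cA}\tilde\theta_j^{-4}\bigr)^{1/2}=O_p(n^{1/2})$.
\end{itemize}
Here $R=\infty$ if a denominator vanishes, and $R=0$ if $\cA$ is empty. For a bounded number of signals of fixed size, A5 allows the oracle weights to be as small as $n^{-1/2}$. The noise in the remaining coordinates is measured by
\[
M=n\max_{j\notin\cA}\tilde\theta_j^2,\qquad
\Lambda(\eta)=n\max_{j\notin\cA}\tilde\theta_j^2\,(|r_j|+\eta)\quad(\eta\in\mathbb R),
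\]
where an empty maximum is zero.

\begin{theorem}[Model-selection consistency]\label{thm:main}
Assume A3 and A5, and let $\lambda n^{-1/2}\to0$. Then, for every fixed $\eta>0$,
\begin{equation}\label{eq:main}
P\{\lambda\ge\Lambda(\eta)\}-o(1)\le P(\hat\cA=\cA)\le P(\hat\cA\subseteq\cA)\le P\{\lambda\ge\Lambda(-\eta)\}+o(1).
\end{equation}
In particular, $P(\hat\cA=\cA)\to1$ if
\begin{equation}\label{eq:lower}
(1+\sqrt{p^\ast})\,M=o_p(\lambda).
\end{equation}
\end{theorem}

The two ends of (\ref{eq:main}) differ only through the arbitrarily small margin $\eta$, so the theorem determines how large $\lambda$ has to be. For fixed $p$, A1 gives $M=O_p(1)$, and (\ref{eq:lower}) holds as soon as $\lambda\to\infty$. If $p$ diverges and the variables $n^{1/2}\tilde\theta_j$ $(j\notin\cA)$ have uniformly sub-Gaussian tails, a union bound gives $M=O_p(\log p)$. It then suffices that $\lambda$ grow faster than $(1+\sqrt{p^\ast})\log p$.

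Conditions A1, A2 and A4 play no part in the proof. The next result is not used in the proof either. Its purpose is to verify A5 from properties of the model.

\begin{theorem}\label{thm:A5}
Assume A3, that $\cA$ is nonempty, that $\min_{j\in\cA}|\theta_j|$ is bounded away from zero, and that $\max_{j\in\cA}|\tilde\theta_j-\theta_j|=o_p(1)$. Then A5 holds in each of the following cases.
\begin{itemize}
\item[(i)] A2 holds, $pp^\ast/n\to0$, and the entries of $w^\ast=C_\cA^{-1}\diag(C_\cA)$ are uniformly bounded away from zero in absolute value.
\item[(ii)] $Y\sim N_p(\theta,\Sigma)$, the scores are $u_j=(y_j-\theta_j)/\Sigma_{jj}$, $\hat C$ is the empirical matrix, $p^\ast$ is bounded, and the eigenvalues of $C_\cA$ are bounded away from zero.
\end{itemize}
\end{theorem}

The assumptions on $\min_{j\in\cA}|\theta_j|$ and $\max_{j\in\cA}|\tilde\theta_j-\theta_j|$ are already used in the proofs of \citet{dcf21}. The requirement on $w^\ast$ in case (i) is analogous to Condition C3 of \citet{casa24}. Case (ii) has no such requirement: even when an entry of $w^\ast$ is zero, sampling noise keeps the corresponding entry of $v$ large enough.

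\section{Examples}

Both examples satisfy A1--A4 and contradict Theorem 3.3 of \citet{dcf21}. The dimension can be fixed or divergent, subject to $2\le p=o(n)$.

We use the following standard bound \citep[Corollary 5.35]{vershynin12}. For $N\ge p$ and $x\ge0$, all singular values of an $N\times p$ matrix of independent standard normal variables lie within $\sqrt p+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$. In a normal location model $n\hat C$ is Wishart with $n-1$ degrees of freedom and scale $C$. The bound therefore yields A2 and A3 when the eigenvalues of $C$ stay in a compact subset of $(0,\infty)$. For the empirical matrix, A3 always implies A4.

\subsection{Sparse multivariate location}\label{sec:location}

Let $Y\sim N_p(\theta,I_p)$ with $\theta=(1,0,\dots,0)^\top$ and $u_j=y_j-\theta_j$. Then $\tilde\theta$ is the sample mean and A1--A4 hold. Since $v=(1,0,\dots,0)^\top$, we have $R=\tilde\theta_1^{-2}$, so A5 holds too. By A2, $r_j=\hat C_{jj}-\hat C_{j1}$ tends to one in probability, uniformly in $j\ge2$. Moreover, $M$ is the largest of $p-1$ independent $\chi^2_1$ variables. With $F$ denoting their distribution function, (\ref{eq:main}) gives, for $0<\eta<1/2$ and $\lambda n^{-1/2}\to0$,
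\[
F\Bigl(\frac{\lambda}{1+2\eta}\Bigr)^{p-1}-o(1)\le P(\hat\cA=\cA)\le P(\hat\cA\subseteq\cA)\le F\Bigl(\frac{\lambda}{1-2\eta}\Bigr)^{p-1}+o(1).
\]

A constant $\lambda$ satisfies (\ref{eq:rates}). Yet both probabilities then converge to $F(\lambda)^{p-1}<1$ if $p$ is fixed, and to zero if $p\to\infty$. This disproves Theorem 3.3 of \citet{dcf21}, and also their Theorem 3.2, which implies $P(\hat\cA\subseteq\cA)\to1$. Their proof needs $\lambda/(n\tilde\theta_j^2)$ to diverge for $j\notin\cA$, and (\ref{eq:rates}) does not ensure this.

In discussing this model, those authors informally suggest a slowly diverging $\lambda$. The display shows how slow the divergence can be. Let $p\to\infty$ and $\lambda=\kappa\log p$. Since $1-F(x)=\exp\{-x/2+o(x)\}$, the probability of correct selection tends to zero for $0<\kappa<2$ and to one for $\kappa>2$.

More generally, take any $\Sigma$ with eigenvalues in a fixed compact subset of $(0,\infty)$, and a bounded number of signals that are bounded away from zero. Theorems \ref{thm:main} and \ref{thm:A5}(ii) then give consistency whenever $\lambda/\log p\to\infty$ and $\lambda n^{-1/2}\to0$.

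\subsection{A two-by-two table}\label{sec:table}

Changing the rates in (\ref{eq:rates}) is not enough to repair the theorem. Put $\mu_j=e^{\theta_j}/(1+e^{\theta_j})$ for $j=1,2$, and let $Y_1,Y_2$ be binary with
\[
P(Y_1=1)=1/2,\qquad P(Y_2=1\mid Y_1=1)=\mu_1,\qquad P(Y_2=1)=\mu_2 .
\]
All four cell probabilities are positive on the open set $0<2\mu_2-\mu_1<1$. The conditional likelihood of $Y_2$ given $Y_1=1$ and the marginal likelihood of $Y_2$ have scores
\[
u_1=y_1(y_2-\mu_1),\qquad u_2=y_2-\mu_2 .
\]
For $j\ge3$, add independent variables $Y_j\sim N(\theta_j,1)$ with their marginal scores. Let the true parameter be $(1,1,0,\dots,0)^\top$, so that $\cA=\{1,2\}$. With $\sigma^2=e/(1+e)^2$, the matrix $C$ is block diagonal, with positive definite blocks
\[
\sigma^2\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}\qquad\text{and}\qquad I_{p-2}.
\]

The estimates $\tilde\theta_1,\tilde\theta_2$ and the matrix $\hat C_\cA$ are smooth functions of the cell frequencies near their limits, so their errors are $O_p(n^{-1/2})$. The normal block was treated above. Given the binary data, each $\hat C_{jk}$ with $j\le2<k$ is centred normal with variance $\hat C_{jj}/n\le1/n$, so the off-diagonal block has norm $O_p(\sqrt{p/n})$. Hence A1--A4 hold.

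Now $\tilde u_1^{(i)}$ sums to zero and vanishes when $Y_1^{(i)}=0$, while $\tilde u_2^{(i)}-\tilde u_1^{(i)}$ is constant over the observations with $Y_1^{(i)}=1$. It follows that $\hat C_{12}=\hat C_{11}$ exactly. Call this common value $a$, and put $c=\hat C_{22}$. Since $(a,c,\tilde\theta_1,\tilde\theta_2)\to(\sigma^2/2,\sigma^2,1,1)$ in probability, the event
\[
0<a<c,\qquad a/\tilde\theta_2^2<c/\tilde\theta_1^2
\]
has probability tending to one. Suppose that on this event $\hat\cA=\{1,2\}$ for some $\lambda$. Then $g_1=a-a\hat w_1-a\hat w_2$ and $g_2=c-a\hat w_1-c\hat w_2$, so $a(c-a)\hat w_1=ag_2-cg_1$. Multiplying by $\sign(\hat w_1)$ and using (\ref{eq:kkt}), we reach the contradiction
\[
0<a(c-a)|\hat w_1|\le at_2-ct_1\le0 .
\]
Therefore
\[
P(\hat\cA=\cA\text{ for some }\lambda\ge0)\to0 ,
\]
which also rules out every data-driven choice of $\lambda$.

Here $v_\cA=(0,1)^\top$, so A5 fails. With $\lambda=n^{1/4}$ all the other assumptions of Theorem \ref{thm:main} hold, including (\ref{eq:lower}), so A5 cannot be dropped. The original argument against false negatives treats $\tilde\theta_jI(\hat w_j\ne0)$ as consistent for $\theta_j$. For $j\in\cA$ this presupposes that $j$ is selected.

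\section{Discussion}

The rates (\ref{eq:rates}) are those of the adaptive Lasso with squared weights \citep{zou06}, and the examples mark two places where the analogy with regression breaks down. In regression the gradient at a null coordinate is of order $n^{-1/2}$, whereas $r_j$ is typically of order one, so a larger penalty is needed. In regression the penalized quantity is also the parameter itself. Here it is a weight, and a nonzero parameter need not have a nonzero weight.

Condition A5 and the rate $\lambda n^{-1/2}\to0$ enter our proof only through $\lambda R/n=o_p(1)$. Theorem \ref{thm:main} thus holds under A3 and this weaker assumption, which permits any $\lambda=o(n)$ when $R=O_p(1)$. Section \ref{sec:table} shows that some condition beyond A1--A4 is unavoidable, but we do not claim that A5 is necessary in every model.

\section*{Appendix: technical proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

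Work on the event in A3. There $\|v\|_2\le\|\hat h_\cA\|_2/k_1\le k_2\sqrt{p^\ast}/k_1$, so $v_{\min}\le k_2/k_1$. Put $b=\|t_\cA\|_2/k_1$. Since $b/v_{\min}=\lambda R/(k_1n)=o_p(1)$, we may discard an event of vanishing probability and assume
\[
b<v_{\min},\qquad k_2b<\eta .
\]
(If $\cA$ is empty, then $b=0$ and the statements about $v_{\min}$ are not needed.)

Let $\delta=\hat w-v$, and suppose that
\begin{equation}\label{eq:either}
\text{for each }j\notin\cA,\quad \hat w_j=0\ \text{ or }\ |r_j|\le t_j .
\end{equation}
For $j\notin\cA$ we have $\delta_j=\hat w_j$, so by (\ref{eq:kkt}) the product $\delta_j(r_j-g_j)$ is either zero or equal to $\hat w_jr_j-t_j|\hat w_j|\le0$. Hence (\ref{eq:kkt}) and (\ref{eq:identity}) give
\[
k_1\|\delta\|_2^2\le\delta^\top\hat C\delta=\delta^\top(r-g)\le-\delta_\cA^\top g_\cA\le\|t_\cA\|_2\|\delta\|_2 .
\]
Thus (\ref{eq:either}) implies
\begin{equation}\label{eq:close}
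\|\hat w-v\|_2\le b<v_{\min},\qquad \|r-g\|_2=\|\hat C\delta\|_2\le k_2b<\eta .
\end{equation}

If $\lambda\ge\Lambda(\eta)$, then $|r_j|+\eta\le t_j$ for all $j\notin\cA$, so (\ref{eq:either}) holds. The first part of (\ref{eq:close}) gives $\hat w_j\ne0$ for $j\in\cA$. The second gives $|g_j|<t_j$ for $j\notin\cA$, whence $\hat w_j=0$ by (\ref{eq:kkt}). So $\hat\cA=\cA$.

If $\hat\cA\subseteq\cA$, then (\ref{eq:either}) holds again, and (\ref{eq:close}) gives $|r_j|-\eta\le|g_j|\le t_j$ for all $j\notin\cA$. So $\lambda\ge\Lambda(-\eta)$, and (\ref{eq:main}) is proved.

Finally, $|r_j|\le k_2+k_2\|v\|_2\le k_2+k_2^2\sqrt{p^\ast}/k_1$. Hence (\ref{eq:lower}) implies $\Lambda(1)=o_p(\lambda)$, and the left side of (\ref{eq:main}) with $\eta=1$ tends to one. \qed

\subsection*{Proof of Theorem \ref{thm:A5}}

In both cases $\sum_{j\in\cA}\tilde\theta_j^{-4}=O_p(p^\ast)$, so it remains to bound $v_{\min}$ from below.

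(i) Since $C_\cA(v_\cA-w^\ast)=\diag(\hat C_\cA-C_\cA)-(\hat C_\cA-C_\cA)v_\cA$, we have
\[
\|C_\cA(v_\cA-w^\ast)\|_2\le\|\hat C-C\|_2\bigl(\sqrt{p^\ast}+\|v\|_2\bigr)=O_p\bigl(\sqrt{pp^\ast/n}\bigr)=o_p(1).
\]
By A2 and A3, the eigenvalues of $C$ eventually exceed $k_1/2$. Therefore $\|v_\cA-w^\ast\|_2=o_p(1)$ and $v_{\min}^{-1}=O_p(1)$. This gives $R=O_p(\sqrt{p^\ast})=O_p(n^{1/2})$.

(ii) Write $n\hat C_\cA=X^\top X$, where $X$ has $n-1$ independent $N(0,C_\cA)$ rows. Fix $j\in\cA$ and put $\cB=\cA\setminus\{j\}$. Let $x$ be column $j$ of $X$, let $X_\cB$ hold the other columns, and set $m=X_\cB\hat C_\cB^{-1}\hat h_\cB$, with $m=0$ if $\cB$ is empty. Eliminating $v_\cB$ from $\hat C_\cA v_\cA=\hat h_\cA$ gives
\[
nS_jv_j=Q_j,\qquad Q_j=x^\top x-x^\top m=\|x-m/2\|_2^2-\|m\|_2^2/4 ,
\]
where $S_j$ is the Schur complement of $\hat C_\cB$ in $\hat C_\cA$. On the event in A3, $0<S_j\le\hat C_{jj}\le k_2$.

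Given $X_\cB$, the vector $m$ is fixed and $x$ is normal with covariance $\tau_j^2I_{n-1}$, where $\tau_j^2=1/(C_\cA^{-1})_{jj}$ is bounded away from zero. Rotate the conditional mean of $x-m/2$ onto the first axis. This expresses $Q_j$, conditionally, as the sum of a $\tau_j^2\chi^2_{n-2}$ variable and an independent variable. By Stirling's formula at the mode, the $\chi^2_{n-2}$ density is at most $Kn^{-1/2}$ for $n\ge4$, with $K$ an absolute constant. Hence, for every $\epsilon>0$,
\[
P\bigl(|Q_j|\le\epsilon n^{1/2}\bigr)\le2K\epsilon/\tau_j^2 .
\]
A union bound now gives
\[
P\bigl(v_{\min}\le\epsilon n^{-1/2}/k_2\bigr)\le2K\epsilon\sum_{j\in\cA}\tau_j^{-2}+o(1).
\]
As $p^\ast$ is bounded, $v_{\min}^{-1}=O_p(n^{1/2})$, and A5 follows. \qed

\end{document}
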